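# Generic structure theorems for systems of nonconvex quasi-equilibrium problems and bilevel programs with regular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite systems of smooth parametric quasi-equilibrium problems in Euclidean spaces. No convexity is assumed, but the constraint sets are compact and satisfy linear independence constraint qualifications. We prove that, in all dimensions, almost every polynomial perturbation of the costs makes the solution set a Lipschitz manifold with boundary. This fails if linear independence is weakened to Slater's condition. As applications, we treat quasi-saddle point problems, mathematical programs with equilibrium constraint and bilevel problems. After almost every further linear perturbation of the upper level objective, every local solution is a Karush–Kuhn–Tucker point of an explicit finite smooth program, and all its lower level minimizers satisfy the second order sufficient condition. Partial calmness of the combined program then holds if the upper or the lower variable is scalar. It fails on an open set of problems with two variables at each level.

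**Keywords** Quasi-equilibrium problem · Mathematical program with equilibrium constraint · Bilevel problem · Genericity · Local reduction · Partial calmness

## 1 Introduction

Let $T$ be a set and $g$ a real function on $T\times T$ that vanishes on the diagonal. The equilibrium problem of Blum and Oettli [2] asks for $y\in T$ with $g(y,v)\ge0$ for all $v\in T$. If the data depend on a parameter $x$, the solution pairs $(x,y)$ form the feasible set of a mathematical program with equilibrium constraint.

Lin and Hsu [14] proved that such sets are nonempty and compact for systems of quasi-equilibrium problems under convexity assumptions. They deduced existence theorems for saddle point, semi-infinite and bilevel problems. Lin and Still [15] studied the structure of the feasible set as well. Without convexity the constraint is global, and it cannot be replaced by its Karush–Kuhn–Tucker (in short, KKT) system. We ask what the feasible set and the optimal solutions typically look like in that case.

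Let $I$ be a finite index set. Let $x\in\mathbb R^n$, $y=(y_i)_{i\in I}\in\prod_i\mathbb R^{m_i}=\mathbb R^m$ and $p=(x,y)$. Let $\varphi_i(p,v)$, $c_{ij}(p,v)$ and $a_k(p)$ be finitely many $C^\infty$ real functions, where $v\in\mathbb R^{m_i}$. Put
$$T_i(p)=\{v\mid c_{ij}(p,v)\le0\ \ \forall j\},\qquad \Omega=\{p\mid a_k(p)\le0\ \ \forall k,\ \ y_i\in T_i(p)\ \ \forall i\}.$$
We consider the following problems.

**(SQEP)** Find $p\in\Omega$ such that, for each $i\in I$,
$$\varphi_i(p,v)-\varphi_i(p,y_i)\ge0\quad\text{for all }v\in T_i(p).$$

**(MPEC)** Minimize $h(p)$ over the solution set $M$ of (SQEP).

Every smooth semi-infinite constraint $g_i(p,v)\ge0$, $v\in T_i(p)$, with $g_i(p,y_i)=0$ has this form. If there is one index and the lower level data do not depend on $y$, (MPEC) is the bilevel problem:

**(BL)** Minimize $h(x,y)$ subject to $a_k(x,y)\le0$ and $y\in\operatorname{argmin}\{\varphi(x,v)\mid v\in T(x)\}$.

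Our standing assumptions concern only the constraints.

- **(A1)** Each $T_i$ maps bounded sets to bounded sets.
- **(A2)** For $p\in\Omega$ and $v\in T_i(p)$, the gradients $\nabla_vc_{ij}(p,v)$ of the active constraints are linearly independent.
- **(A3)** At each $p\in\Omega$, the active functions among $a_k$ and $p\mapsto c_{ij}(p,y_i)$ have linearly independent gradients.

We perturb the costs to $\varphi_i(p,v)+\theta_i(v)$, where $\theta_i$ is a polynomial of degree at most $4n+7$, and write $M_\theta$ for the solution set. This preserves the classes of bilevel, Nash and saddle point problems. Under (A1)–(A3) we prove the following for Lebesgue almost every $\theta=(\theta_i)$.

1. $M_\theta$ is an $n$-dimensional Lipschitz manifold with boundary, possibly empty (Theorem 3.1).
2. For every $C^1$ objective, each local solution of (MPEC) satisfies an explicit multiplier rule (Theorem 5.1).
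3. For almost every linear perturbation of a smooth objective, all lower level minimizers at every local solution satisfy the second order sufficient condition. The solution is a KKT point of a finite smooth program (Theorem 5.2).
4. In the situation of 3, the combined program of Ye and Zhu [20] is partially calm if $n\le1$, or if each $T_i$ is one-dimensional or is given by one inequality (Theorem 5.3).

Example 3.1 shows that Slater's condition cannot replace (A2) in the first result. Example 5.1 shows that partial calmness is not generic for $n=m=2$.

Some genericity is needed. Any closed subset of $\mathbb R^n\times T$ that projects onto $\mathbb R^n$ is the zero set of a nonnegative smooth $\varphi$, and so is a bilevel feasible set. See [4] for stronger negative results.

For $n=1$, Jongen and Shikhman [11] described the generic feasible set of (BL), and Ke, Yao, Ye and Zhang [12] proved generic partial calmness. These papers do not need (A2), so our results do not contain theirs. They use the classification of singularities of one-parameter problems, and [11] discusses the obstacles to this method for larger $n$. The idea that optimal solutions generically avoid higher singularities comes from Dempe, Günzel and Jongen [5] and from [11], where special cases are treated. The multiplier rule in result 3 goes back to Mirrlees [18], and second order constraints were added to the combined program in [16].

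In arbitrary dimension, generic results are known for KKT sets and complementarity constraints [1, 8, 19], for optimal value functions [17], and for generalized semi-infinite programs [9]. The last of these does not cover (BL), whose constraint vanishes identically at $v=y$. See also [10] for a recent discussion of lower level regularity. To our knowledge, results 1 and 3 are new for (BL) with arbitrary $n$ and $m$, even when the lower level minimizers are interior points.

Our approach uses no classification of singularities. We find an open cone of directions in the KKT set along which the optimality gap cannot increase, however degenerate the minimizers are.

## 2 Preliminaries

Smooth means $C^\infty$. A lower level minimizer is global unless stated otherwise. Once $\theta$ is fixed, $\varphi_i$ denotes the perturbed cost. The *gap* is
$$\Gamma_i(p)=\varphi_i(p,y_i)-\min_{v\in T_i(p)}\varphi_i(p,v).$$

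**Definition 2.1** A subset of a Euclidean space is an *$n$-dimensional Lipschitz manifold with boundary* if each of its points has a relative neighborhood that is bi-Lipschitz homeomorphic to a relatively open subset of a closed half-space of $\mathbb R^n$. For $n=0$ this means that the set is discrete.

**Definition 2.2** Let $p\in\Omega$ and let $z$ be a local minimizer of $\varphi_i(p,\cdot)$ on $T_i(p)$. By (A2), its multipliers $\lambda_j\ge0$ are unique.

An active constraint with $\lambda_j=0$ is *biactive*. The *critical cone* consists of the vectors $d$ with $\nabla_vc_{ij}\cdot d\le0$ for all active $j$, with equality when $\lambda_j>0$.

The *second order sufficient condition* (in short, SOSC) says that the Hessian of the Lagrangian is positive on the nonzero vectors of this cone. We call $z$ *nondegenerate* if SOSC holds and no constraint is biactive.

If $p\in M_\theta$, a global minimizer of $\varphi_i(p,\cdot)$ on $T_i(p)$ other than $y_i$ is a *rival*.

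We use the following known theorems.

**Theorem 2.1** [7] *Let $(\theta,\zeta)\mapsto J_\theta(\zeta)$ be a smooth submersion, with $\theta$ in a Euclidean space, and let $S$ be a submanifold of the target. Then $J_\theta$ is transversal to $S$ for almost every $\theta$. For such $\theta$, $J_\theta^{-1}(S)$ is empty or a submanifold of the same codimension as $S$.*

**Theorem 2.2** [3] *Every semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds.*

**Theorem 2.3** [6] *Let $z$ be a nondegenerate local minimizer at $\bar p\in\Omega$. For $p$ near $\bar p$ there is exactly one KKT point near $z$. It depends smoothly on $p$, has the same active constraints, and is a nondegenerate local minimizer.*

**Charts.** Let $\bar p\in\Omega$ and let $k$ constraints be active at $z\in T_i(\bar p)$. By (A2) there are local coordinates $v=\chi(p,w)$, smooth in $(p,w)$, in which $w_1,\dots,w_k$ are the negatives of these constraints. We take the chart so small that the other constraints stay negative. Then $T_i(p)$ is given in the chart by $w_1,\dots,w_k\ge0$.

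Fix countably many charts covering all such pairs $(\bar p,z)$. They do not depend on $\theta$. They also show that $T_i$ is lower semicontinuous at the points of $\Omega$, so $M_\theta$ is closed.

**Notation at a solution.** Let $\bar p\in M_\theta$ have finitely many rivals. We drop the index $i$ when it is fixed. Let $z_0=\bar y_i$ and let $z_1,\dots,z_{r_i}$ be its rivals. Choose charts from the fixed family with $z_l=\chi_l(\bar p,\bar w_l)$, and put $\psi_l(p,w)=\varphi_i(p,\chi_l(p,w))$. Define $\eta(p)$ by $\chi_0(p,\eta(p))=y_i$, and put
$$s(p)=\nabla_w\psi_0(p,\eta(p)),\qquad H(p)=\nabla^2_w\psi_0(p,\eta(p)),\qquad \tau_l(p)=\psi_l(p,\bar w_l)-\psi_0(p,\eta(p))\quad(l\ge1).$$
A prime on a function of $p$ denotes its differential at $\bar p$. We write $H$ for $H(\bar p)$, which is the Hessian of the Lagrangian in the chart.

Let $A$ be the set of coordinates that are active constraints at $\bar w_0$, and let $F$ be the set of the other coordinates. The multipliers are $s_j(\bar p)$, $j\in A$. Write $A=P\cup B$, where the multipliers are positive on $P$ and zero on $B$. Put
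$$K=\{d\mid d_P=0,\ d_B\ge0\},\qquad Z=\{d\mid d_A=0,\ (Hd)_F=0\},\qquad C=\{d\mid d_j(Hd)_j=0\ \ \forall j\}.$$
Then $K$ is the critical cone, $d^THd\ge0$ on $K$, and $Z\subseteq C$.

Taylor's formula gives
$$\psi_0(p,\eta(p)+d)-\psi_0(p,\eta(p))=s(p)\cdot d+R(p,d),\tag{2.1}$$
where $R(p,d)=\int_0^1(1-t)\,d^T\nabla_w^2\psi_0(p,\eta(p)+td)\,d\;dt$. As $(p,d)\to(\bar p,0)$, uniformly for bounded $\xi$,
$$R(p,d)=\tfrac12d^THd+o(|d|^2),\qquad \partial_pR(p,d)\xi=\tfrac12d^T(H'\xi)d+o(|d|^2).\tag{2.2}$$

**Lemma 2.1** *Let $W_l$ be the feasible part of a small closed ball about $\bar w_l$. As $p\to\bar p$, all minimizers of $\varphi_i(p,\cdot)$ on $T_i(p)$ approach $\{z_0,\dots,z_{r_i}\}$. Near $\bar p$ the optimal value equals $\min_l\min_{W_l}\psi_l(p,\cdot)$, so $\Gamma_i$ is Lipschitz there. If $w$ is a minimizer near $\bar w_0$ and $\sigma=\nabla_w\psi_0(p,w)$, then*
$$w_P=0,\qquad \sigma_F=0,\qquad w_B\ge0,\qquad \sigma_B\ge0.\tag{2.3}$$

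*Proof* The point $\chi_0(p,\bar w_0)$ is feasible and tends to $z_0$. By (A1) the minimizers stay bounded, and comparison with this point shows that their cluster points are minimizers at $\bar p$. This proves the first two assertions. The relations (2.3) are the first order conditions, together with $\sigma_P>0$. □

## 3 The structure results for the solution set of a system of quasi-equilibrium problems

For $\bar p\in M_\theta$, let $e$ be the number of active $a_k$, let $b=\sum_i|B_i|$, and let $r=\sum_ir_i$ be the total number of rivals.

**Lemma 3.1** *Suppose (A1)–(A3) hold. There is a set $\Theta$ of full measure such that, for every $\theta\in\Theta$ and $\bar p\in M_\theta$:*

(1) *$e+b+r\le n$; in particular, there are finitely many rivals;*

(2) *given any symmetric matrices $Q_i$, there is $\xi\in\mathbb R^{n+m}$ for which the numbers*
$$a_k'\xi\ \ (k\text{ active}),\qquad \eta_{ij}'\xi\ \ (j\in A_i),\qquad s_{ij}'\xi\ \ (j\in F_i\cup B_i),\qquad \tau_{il}'\xi\ \ (1\le l\le r_i)\tag{3.1}$$
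*take any prescribed values, and $d^T(H_i'\xi)d=d^TQ_id$ for all $d\in C_i$ and $i\in I$.*

*Proof* A *type* consists of a set of $e$ upper level constraints and, for each $i$:

- a number $r_i\le n+1$ and charts $\chi_{i0},\dots,\chi_{ir_i}$;
- sets $A_{il}$ of constraint coordinates in these charts, with complements $F_{il}$;
- a subset $B_i\subseteq A_{i0}$.

There are countably many types. Fix one.

Let $\zeta=(p,(w_{il})_{i\in I,\,l\ge1})$ and $w_{i0}=\eta_i(p)$. Let $D$ be the open set of $\zeta$ on which the charts are defined, the points $\chi_{il}(p,w_{il})$ are distinct for each $i$, and the chosen $a_k$ and the $\eta_{ij}$, $j\in A_{i0}$, have independent differentials.

Let $E$ be the space of tuples, indexed by $(i,l)$, of polynomials of degree at most three on $\mathbb R^{m_i}$. Define $J_\theta:D\to D\times E$ by sending $\zeta$ to $\zeta$ together with the third order Taylor polynomials of $\psi_{il}(p,\cdot)$ at $w_{il}$.

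Polynomials of degree at most $4n+7$ interpolate arbitrary third order jets at $n+2$ distinct points. Indeed, to prescribe one jet and annihilate the others, multiply a cubic by the fourth powers of $n+1$ suitable affine functions. Hence $(\theta,\zeta)\mapsto J_\theta(\zeta)$ is a submersion.

Let $D_0\subseteq D$ be the submanifold on which the chosen $a_k$ and the coordinates $(w_{il})_j$, $j\in A_{il}$, $l\ge0$, vanish. Let $E_0\subseteq E$ be the linear subspace defined by these conditions:

- the linear coefficients indexed by $F_{il}$ vanish, and for $l=0$ so do those indexed by $B_i$;
- for each $i$, the constant terms are equal.

By Theorem 2.2, partition $E_0$ into finitely many manifolds $E_*$ on each of which the following data are constant:

- the ranks of all principal submatrices of all the Hessians;
- which linear coefficients vanish;
- for each $i$, whether the cubic part of the polynomial $(i,0)$ vanishes on the kernel of the $F_{i0}\times F_{i0}$ block of its Hessian.

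Let $\Theta$ be the set of $\theta$ for which $J_\theta$ is transversal to every $D_0\times E_*$ of every type. It has full measure by Theorem 2.1.

Let $\kappa$ be the codimension of $E_*$ in $E_0$. We have $\dim D=n+m+\sum r_im_i$, and $D_0\times E_*$ has codimension $e+m+b+\sum r_i(m_i+1)+\kappa$. So $Y=J_\theta^{-1}(D_0\times E_*)$ is empty or a manifold with
$$\dim Y=n-e-b-r-\kappa.\tag{3.2}$$

A point $\bar p\in M_\theta$, together with any selection of at most $n+1$ rivals for each $i$, determines a point of some $Y$. This proves (1). From now on we select all the rivals.

To prove (2), choose a tangent vector $X$ of $D\times E$ as follows. Its $D$ component gives the prescribed values to the $a_k'$ and $\eta_{ij}'$, which is possible by (A3), and has zero $w_{il}$ components for $l\ge1$. Its $E$ component has the prescribed differences of constant terms, and for $l=0$ it has the prescribed linear coefficients and the Hessians $Q_i$.

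By transversality there is $\dot\zeta=(\xi,(\dot w_{il}))$ such that $dJ_\theta(\dot\zeta)-X$ is tangent to $D_0\times E_*$. For $l\ge1$, $\dot w_{il}$ vanishes on $A_{il}$ and $\nabla_w\psi_{il}$ vanishes on $F_{il}$. Thus $\dot w_{il}$ does not affect the constant terms, and the numbers (3.1) take the prescribed values.

Finally, $H_i'\xi-Q_i$ is the velocity of a curve of symmetric matrices through $H_i$ whose principal submatrices have constant rank. A vector $d\in C_i$ lies in the kernel of the principal submatrix indexed by its support. By constancy of rank, it extends to a smooth curve of kernel vectors. Differentiating the quadratic form along this curve gives $d^T(H_i'\xi-Q_i)d=0$. □

**Theorem 3.1** *Suppose (A1)–(A3) hold. For every $\theta\in\Theta$, the set $M_\theta$ is closed and is an $n$-dimensional Lipschitz manifold with boundary, possibly empty.*

*Proof* Closedness was noted in Sect. 2. Fix $\bar p\in M_\theta$.

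*Step 1. Coordinates on the KKT set.* Consider the active $a_k$, the $\eta_{ij}$ with $j\in A_i$, and the $s_{ij}$ with $j\in F_i\cup B_i$. These $e+m+b$ functions vanish at $\bar p$, and their differentials are independent by Lemma 3.1. Complete them by $\omega\in\mathbb R^{n-e-b}$ to coordinates centered at $\bar p$. Let $\Sigma$ be defined near $\bar p$ by
$$\eta_P=0,\qquad s_F=0,\qquad \eta_j\ge0,\ \ s_j\ge0,\ \ \eta_js_j=0\quad(j\in B)$$
for all $i$.

Setting $\eta_j=\max(u_j,0)$ and $s_j=\max(-u_j,0)$ for $j\in B$ gives a bi-Lipschitz parametrization $p(q)$ of $\Sigma$ by $q=(u,a,\omega)$ near $0\in\mathbb R^n$. On $\Sigma$ we have $\Gamma_i\ge0$. By (2.3), $M_\theta$ corresponds locally to
$$N=\{q\mid a\le0,\ \ \Gamma_i(p(q))=0\ \ \forall i\}.$$
If $n=0$ we are done, so let $n\ge1$.

By Lemma 3.1, choose $\xi^0$ so that the first three groups in (3.1) vanish and
$$\tau_{il}'\xi^0=1,\qquad d^T(H_i'\xi^0)d=|d|^2\quad(d\in C_i).$$
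In our coordinates $\xi^0$ has only an $\omega$ component, say $\omega^0$. By compactness of the unit sphere, there is $\varepsilon>0$ such that, for all $i$ and $d$,
$$\min(|d_j|,|(H_id)_j|)\le2\varepsilon|d|\ \ \forall j\quad\Longrightarrow\quad d^T(H_i'\xi^0)d\ge\tfrac12|d|^2.\tag{3.3}$$
For $\delta>0$, define the open convex set
$$U=\{(\dot u,\dot a,\dot\omega)\mid -2\delta<\dot u_j<-\delta,\ \ -2\delta<\dot a_k<-\delta,\ \ |\dot\omega-\omega^0|<\delta\}.$$

*Step 2. Monotonicity of the gap.* We claim that, for small $\delta$ and then for a small open ball $O$ about $0$, each $\Gamma_i$ is nonincreasing along every segment in $O$ with velocity in $U$. Below, $o(1)$ denotes a quantity that tends uniformly to zero as $O$ shrinks.

Fix $i$ and such a segment, and let $p(t)$ be its image. Except for finitely many $t$, all $u_j$ are nonzero, $p(t)$ is smooth, and
$$\dot p=\xi^0+\mathcal O(\delta)+o(1).$$
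The function $\Gamma_i(p(t))$ is Lipschitz. Take such a $t$ at which it is differentiable, and a minimizer $w\in W_l$ at $p(t)$. With $w$ held fixed,
$$\Gamma_i(p(t'))\ge\psi_0(p(t'),\eta(p(t')))-\psi_l(p(t'),w)$$
for $t'$ near $t$, with equality at $t'=t$. Therefore the derivative of the gap is $-\Psi$, where
$$\Psi=\frac{d}{dt}\big[\psi_l(p(t),w)-\psi_0(p(t),\eta(p(t)))\big].$$
It suffices to prove $\Psi\ge0$. If $l\ge1$, then $\Psi=1+\mathcal O(\delta)+o(1)>0$.

Let $l=0$. Put $d=w-\eta(p)$ and $\sigma=\nabla_w\psi_0(p,w)$. By Lemma 2.1, $d=o(1)$. Differentiating (2.1), with $\dot d=-\dot\eta$, gives
$$\Psi=\dot s\cdot d-\sigma\cdot\dot\eta+\partial_pR(p,d)\dot p.$$
By (2.3) and the definition of $\Sigma$, each coordinate is of one of four kinds:

- if $j\in P$, then $d_j=\dot\eta_j=0$;
- if $j\in F$, then $s_j=\dot s_j=\sigma_j=0$;
- if $j\in B$ and $u_j<0$, then $\dot\eta_j=0$, $\dot s_j>\delta$ and $d_j=w_j\ge0$;
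- if $j\in B$ and $u_j>0$, then $s_j=\dot s_j=0$, $\dot\eta_j<-\delta$ and $\sigma_j\ge0$.

Put
$$\Phi=\sum_{j\in B,\ u_j<0}d_j+\sum_{j\in B,\ u_j>0}\sigma_j\ \ge0.$$
The list and (2.2) give
$$\Psi\ge\delta\Phi+\tfrac12d^T(H'\xi^0)d-(\mathcal O(\delta)+o(1))|d|^2.\tag{3.4}$$
The list also shows that $\min(|d_j|,|\sigma_j-s_j|)\le\Phi$ for every $j$. Moreover $\sigma-s=Hd+o(1)|d|$.

If $\Phi\le\varepsilon|d|$, then (3.3) applies for small $O$, and (3.4) gives
$$\Psi\ge\big(\tfrac14-\mathcal O(\delta)-o(1)\big)|d|^2\ge0.$$
This fixes our choice of $\delta$. If $\Phi>\varepsilon|d|$, then (3.4) gives $\Psi\ge\delta\varepsilon|d|-\mathcal O(|d|^2)$, which is nonnegative after $O$ is shrunk again. The claim follows.

*Step 3. The epigraph.* Let $\mathcal C$ be the convex cone generated by $U$, including $0$, and put $\widehat N=(N\cap O)+\mathcal C$. By Step 2 and $\dot a<0$, we have $\widehat N\cap O=N\cap O$.

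Choose $0\ne q^0\in U$. For $q\perp q^0$, let $\beta(q)=\inf\{t\mid q+tq^0\in\widehat N\}$. Since $q^0$ is interior to $\mathcal C$, there is $L$ with $q+L|q|q^0\in\mathcal C$ for all $q$. Hence
$$\beta(\tilde q)\le\beta(q)+L|\tilde q-q|,\qquad\beta(0)\le0.$$
So $\beta$ is identically $-\infty$, or it is finite and Lipschitz. As $N\cap O$ is closed in $O$, it is either $O$ or the intersection of $O$ with the epigraph of $\beta$. The bi-Lipschitz map $(q,t)\mapsto(q,t-\beta(q))$ takes this epigraph onto a half-space. □

Call $p\in M_\theta$ *regular* if no $a_k$ is active, there are no rivals, and each $y_i$ is nondegenerate.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, the regular points are open and dense in $M_\theta$.*

*Proof* Openness follows from Lemma 2.1 and Theorem 2.3. At any other point, $e+b+r+\kappa>0$. By (3.2), these points lie in countably many smooth images of manifolds of dimension less than $n$, so they have zero $n$-dimensional Hausdorff measure. By Theorem 3.1, every nonempty open subset of $M_\theta$ has positive measure. □

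The next example shows that (A2) cannot be replaced by convexity of the constraints and Slater's condition.

**Example 3.1** Let $x\in\mathbb C^3$ be near $0$ and $v=(z,t)\in\mathbb C\times\mathbb R$, so that $n=6$ and $m=3$. Put
$$W=z^2+x_1\bar z+x_2,\qquad V=\operatorname{Re}(\bar x_3z)-\tfrac1{12}|z|^2,\qquad f_j=V+\operatorname{Re}(e^{2\pi\mathrm ij/3}W)\quad(j=0,1,2).$$
The lower level problem is
$$\min\ t-2|z|^2\quad\text{subject to}\quad f_j(x,z)+2|z|^2\le t\ \ (j=0,1,2),\quad |z|^2\le1,\quad t\le10.$$
Its constraints are convex in $v$ and satisfy Slater's condition. *After any sufficiently $C^2$-small perturbation of the cost and of the first three constraints, $M$ is not a topological manifold with boundary.*

*Proof* Eliminating $t$ identifies $M$ with the set of $(x,z)$ such that $z$ minimizes $\max_j\tilde f_j(x,\cdot)$ on the unit disc, where $\tilde f_j$ is $C^2$-close to $f_j$. Write uniquely $\tilde f_j=\tilde V+\operatorname{Re}(e^{2\pi\mathrm ij/3}\tilde W)$.

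Let $\alpha_0+\alpha_1d+\alpha_2\bar d$ be the first order Taylor polynomial of $\tilde W(x,z+d)$, and let $\operatorname{Re}(\bar\alpha_3d)$ be the linear part of $\tilde V(x,z+d)$. Without perturbation, $\alpha=(W,2z,x_1,x_3-z/6)$. Thus $\alpha$ remains a coordinate system near the origin, and it vanishes at one point $\bar p$.

Let $\nu(w)=\max_j\operatorname{Re}(e^{2\pi\mathrm ij/3}w)$, so that $\nu(w)\ge|w|/2$. Then $G(d)=\max_j\tilde f_j(x,z+d)-\tilde V(x,z)$ differs by at most $|d|^2/24$ from
$$\nu(\alpha_0+\alpha_1d+\alpha_2\bar d+d^2)+\operatorname{Re}(\bar\alpha_3d)-|d|^2/12.$$
A point belongs to $M$ exactly when $d=0$ minimizes $G$.

First let $\alpha_1=0$, with $\alpha$ small and nonzero.

- If $\alpha_2\ne0$, the three nonzero roots of $d^2+\alpha_2\bar d=0$ have modulus $|\alpha_2|$ and sum zero. The mean of $G$ over them is at most $G(0)-|\alpha_2|^2/24$.
- If $\alpha_2=0$ and $\alpha_0\ne0$, the mean of $G$ over $\pm\sqrt{-\alpha_0}$ is negative, while $G(0)>0$.
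- If only $\alpha_3$ is nonzero, $G$ decreases in the direction $-\alpha_3$.

Hence $\alpha_1\ne0$ on $M\setminus\{\bar p\}$ near $\bar p$.

Next let $\alpha_0=0$ and $|\alpha_2|+|\alpha_3+\alpha_1/6|\le|\alpha_1|/24$. Since $-\operatorname{Re}(\bar\alpha_1d)\ge|d|(|d|-|d+\alpha_1|)$, we get
$$G(d)\ge|d|\Big(\tfrac13|d+\alpha_1|+\tfrac1{24}|d|-\tfrac1{24}|\alpha_1|\Big)\ge0=G(0).$$
So near $\bar p$, $M$ contains this six-dimensional cone. In particular it contains $\bar p$ and arbitrarily small loops on which $\alpha_1$ winds once around $0$.

If $M$ were a manifold with boundary at $\bar p$, its dimension would be at least six. Then $\bar p$ would have arbitrarily small simply connected punctured neighborhoods. These would contain such loops while $\alpha_1$ has no zero on them, a contradiction. □

## 4 Applications to quasi-saddle point problems and minimax equalities

Let $I=\{1,2\}$ and let $f(x,y_1,y_2)$ be smooth. Put $f^\theta=f+\theta_1(y_1)-\theta_2(y_2)$. We consider the quasi-saddle point problem:

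**(QSPP)** Find $p\in\Omega$ such that, for all $v_1\in T_1(p)$ and $v_2\in T_2(p)$,
$$f^\theta(x,y_1,v_2)\le f^\theta(x,y_1,y_2)\le f^\theta(x,v_1,y_2).$$

**Theorem 4.1** *Suppose (A1)–(A3) hold. For almost every $\theta$, the solution set of (QSPP) is an $n$-dimensional Lipschitz manifold with boundary, possibly empty.*

*Proof* Apply Theorem 3.1 to $\varphi_1(p,v)=f(x,v,y_2)$ and $\varphi_2(p,v)=-f(x,y_1,v)$. Terms that do not depend on $v$ have no effect on the minimizers. □

**Theorem 4.2** *In Theorem 4.1, suppose also that there are no constraints $a_k$, that the $c_{ij}$ do not depend on $y$, and that $T_1(x)$ and $T_2(x)$ are nonempty. For almost every $\theta$, the set of $x$ with*
$$\min_{v_1\in T_1(x)}\max_{v_2\in T_2(x)}f^\theta(x,v_1,v_2)=\max_{v_2\in T_2(x)}\min_{v_1\in T_1(x)}f^\theta(x,v_1,v_2)$$
*is the closure of an open set on which the saddle point is unique and depends smoothly on $x$.*

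*Proof* This set is the projection of $M_\theta$, and it is closed by (A1). By Corollary 3.1, the projections of the regular points are dense in it.

Near a regular point, use charts that depend only on $x$. By Lemma 2.1 and Theorem 2.3, $M_\theta$ is given there by $\eta_A=0$ and $s_F=0$ for both players. The Jacobian of the second group of equations in the free coordinates has the form
$$\begin{pmatrix}G_1&L\\-L^T&G_2\end{pmatrix}$$
with $G_1,G_2$ positive definite. It is invertible, so $M_\theta$ is locally a smooth graph over an open set of parameters. Saddle points are interchangeable, so a second saddle point would produce a rival. This proves uniqueness. □

## 5 Applications to mathematical programs with equilibrium constraint and bilevel problems

Since $M_\theta$ is closed, (MPEC) has a solution whenever it is feasible, $\Omega$ is compact and $h$ is continuous. We now describe its local solutions. The first result needs no genericity of $h$.

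**Theorem 5.1** *Suppose (A1)–(A3) hold and $\theta\in\Theta$. Let $\bar p$ be a local minimizer on $M_\theta$ of a $C^1$ function $h$. Then there are unique multipliers such that*
$$h'=-\sum_{k\text{ active}}\alpha_ka_k'+\sum_{i\in I}\Big(\sum_{j\in A_i}\beta_{ij}\eta_{ij}'+\sum_{j\in F_i\cup B_i}\nu_{ij}s_{ij}'+\sum_{l=1}^{r_i}\mu_{il}\tau_{il}'+\operatorname{tr}(\Lambda_iH_i')\Big),\tag{5.1}$$
*where $\alpha_k\ge0$, $\mu_{il}\ge0$, $\nu_{ij}\ge0$ for $j\in B_i$, and $\Lambda_i$ is a symmetric positive semidefinite matrix with range in $Z_i$.*

*Proof* Call $\xi$ *strict* if $a_k'\xi<0$ for active $k$ and, for each $i$,
$$\eta_A'\xi=0,\qquad s_F'\xi=0,\qquad s_B'\xi>0,\qquad\tau_l'\xi>0\ \ \forall l,\qquad d^T(H'\xi)d>0\ \ \forall d\in Z\setminus\{0\}.$$
Let $\xi$ be strict. By Lemma 3.1 there is a smooth curve $p(t)$ with $p(0)=\bar p$ and $\dot p(0)=\xi$ on which all $\eta_A$ and $s_F$ vanish. For small $t>0$ it lies in $\Omega$. We claim that it lies in $M_\theta$.

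Suppose not. Then for some $i$ and a sequence $t\downarrow0$, there are minimizers at $p(t)$ that are strictly better than $y_i$. By Lemma 2.1, we may assume that their coordinates $w$ tend to one $\bar w_l$. If $l\ge1$, then
$$\psi_l(p(t),w)-\psi_0(p(t),\eta(p(t)))=\big[\psi_l(\bar p,w)-\psi_0(\bar p,\bar w_0)\big]+t(\tau_l'\xi+o(1))>0,$$
because the bracket is nonnegative. This is a contradiction.

So $l=0$. Then $d=w-\eta(p(t))$ is nonzero, lies in $K$ by (2.3), and tends to $0$. Since $\bar w_0+d$ is feasible and $s(\bar p)\cdot d=0$, we have $R(\bar p,d)\ge0$. By (2.1) and (2.2), for some $c>0$,
$$0>ct|d_B|+R(\bar p,d)+t\big(\tfrac12d^T(H'\xi)d+o(|d|^2)\big).$$
Pass to a subsequence with $d/|d|\to\bar d$. Dividing in turn by $t|d|$, $|d|^2$ and $t|d|^2$ gives
$$\bar d_B=0,\qquad\bar d^TH\bar d\le0,\qquad\bar d^T(H'\xi)\bar d\le0.$$
The $F\times F$ block of $H$ is positive semidefinite, so the first two relations give $\bar d\in Z$. The third then contradicts strictness. This proves the claim.

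Hence $h'\xi\ge0$ for all strict $\xi$. Let $\mathcal L$ send $\xi$ to the numbers (3.1) and the restrictions of the forms $H_i'\xi$ to $Z_i$. Since $Z_i\subseteq C_i$, Lemma 3.1 shows that $\mathcal L$ is onto. So strict vectors exist, and adding an element of $\ker\mathcal L$ preserves strictness.

Therefore $h'$ vanishes on $\ker\mathcal L$ and factors uniquely through $\mathcal L$. This is (5.1). The sign conditions follow because the orthant and the positive semidefinite cone are self-dual. □

**Remark 5.1** The last term in (5.1) is needed. For $\varphi=v^4+x_1v^2+x_2v$ on $[-1,1]$, the set $M$ is given near $0$ by $x_2=-4y^3-2x_1y$ and $x_1+2y^2\ge0$. The function $h=x_1+2y^2$ is minimal at $0$, where $h'=dx_1$ and $s'=dx_2$.

For almost every linear perturbation of $h$, this term disappears, and so do the higher singularities of the lower level.

**Theorem 5.2** *Suppose (A1)–(A3) hold, $\theta\in\Theta$ and $h$ is smooth. For almost every linear function $\ell$, every local minimizer $\bar p$ of $h+\ell$ on $M_\theta$ has the following properties.*

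(1) *There are at most $n-e-b$ rivals, and all are nondegenerate. Hence the local optimal values $V_{il}(p)=\min_{W_{il}}\psi_{il}(p,\cdot)$, $l\ge1$, are smooth near $\bar p$.*

(2) *Each $\bar y_i$ satisfies SOSC.*

(3) *Let $J_i$ index the constraints active at $\bar y_i$, and let $\bar\lambda$ be the lower level multipliers. Then $(\bar p,\bar\lambda)$ is a local minimizer of $h+\ell$ subject to the finitely many constraints*
$$\begin{aligned}
&a_k(p)\le0,\qquad \varphi_i(p,y_i)\le V_{il}(p)\quad(1\le l\le r_i),\\
&\nabla_v\varphi_i(p,y_i)+\sum_{j\in J_i}\lambda_{ij}\nabla_vc_{ij}(p,y_i)=0,\\
&c_{ij}(p,y_i)=0,\qquad\lambda_{ij}\ge0\quad(j\in J_i),
\end{aligned}\tag{5.2}$$
*where $i\in I$. The active constraints of (5.2) have linearly independent gradients, so $(\bar p,\bar\lambda)$ is a KKT point of this program with unique multipliers.*

*Proof* A point of $M_\theta$, with all its rivals, determines a point of one of the countably many manifolds $Y$ in (3.2). The dimensions $\rho_i=\dim Z_i$ are constant on $Y$. Put $\rho=\sum_i\rho_i(\rho_i+1)/2$.

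If the point locally minimizes $h+\ell$, Theorem 5.1 expresses $h'+\ell$ as a linear combination of $e+m+b+r+\rho$ covectors. Locally on $Y$ these covectors can be chosen smoothly, because the kernels $Z_i$ have constant dimension. So the functions $\ell$ that arise from $Y$ lie in countably many smooth images of manifolds of dimension
$$(n-e-b-r-\kappa)+(e+m+b+r+\rho)=n+m+\rho-\kappa.$$
This is a null set if $\kappa>\rho$. We discard all these null sets. For the remaining $\ell$, every local minimizer has $\kappa\le\rho$.

In $E_0$, the conditions $\dim Z_i=\rho_i$ define a manifold of codimension $\rho$. For $d\in Z_i$, the function $t\mapsto\psi_{i0}(\bar p,\bar w_{i0}+td)$ has a two-sided local minimum at $0$, with zero second derivative. Its third derivative therefore vanishes. Thus the cubic part vanishes on $Z_i$, and by construction this holds on all of $E_*$. If some $\rho_i>0$, this is a nontrivial additional condition on the cubic coefficients, which would give $\kappa>\rho$. Consequently $\rho=\kappa=0$.

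So $E_*$ is open in $E_0$. It follows that all principal submatrices of all the Hessians are nonsingular, and that no rival has a biactive constraint.

At any of the minimizers, the Hessian form is nonnegative on the critical cone. If it vanished at a nonzero vector $d$ of that cone, then $d$ would minimize the form on the cone. So $d$ would lie in the kernel of the principal submatrix indexed by its support, which is impossible. This proves SOSC at all the minimizers. With Lemma 3.1 and Theorem 2.3, we obtain (1) and (2).

Put $\hat\tau_{il}(p)=V_{il}(p)-\varphi_i(p,y_i)$. The rival keeps its active coordinates and is stationary in the others, so $\hat\tau_{il}'=\tau_{il}'$. In the charts, after multiplying the stationarity equation by an invertible matrix, (5.2) becomes
$$a\le0,\qquad\hat\tau\ge0,\qquad s_F=0,\qquad s_A=\lambda,\qquad\eta_A=0,\qquad\lambda\ge0.$$
Linear independence now follows from Lemma 3.1.

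It remains to show that $p\in M_\theta$ for every feasible $(p,\lambda)$ near $(\bar p,\bar\lambda)$. A minimizer near a rival is no better than $y_i$, since $\hat\tau\ge0$. For a minimizer $w$ near $\bar w_0$, the vector $d=w-\eta(p)$ lies in $K$ by (2.3). Then $s(p)\cdot d\ge0$, and $R(p,d)\ge0$ by SOSC and (2.2). By (2.1), $w$ is no better than $y_i$ either. Lemma 2.1 completes the proof. □

As a special case, the multiplier rule of Mirrlees [18] is generically valid in all dimensions.

**Corollary 5.1** *In Theorem 5.2, consider (BL) with a fixed set $T$, and suppose that no lower level constraint is active at $\bar y$. Let $z_1,\dots,z_r$ be the rivals, so $r\le n$. Then $(\bar x,\bar y)$ is a critical point of*
$$h+\ell+\sum_{k\text{ active}}\alpha_ka_k+\nu\cdot\nabla_v\varphi(x,y)+\sum_{l=1}^r\mu_l\big(\varphi(x,y)-\varphi(x,z_l)\big)$$
*for unique $\alpha_k\ge0$, $\mu_l\ge0$ and $\nu\in\mathbb R^m$.*

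*Proof* These are the KKT conditions of (5.2), since $\nabla V_l(\bar x)=\nabla_x\varphi(\bar x,z_l)$. □

The *combined program* [20] imposes both the lower level KKT conditions and the constraints $\Gamma_i\le0$. By (A2), the lower level multipliers are unique and continuous, so we may omit them from the variables. The program is *partially calm* at $\bar p$ if, for some $\mu\ge0$, the point $\bar p$ locally minimizes $h+\ell+\mu\sum_i\Gamma_i$ among the points of $\Omega$ that satisfy the lower level KKT conditions.

**Theorem 5.3** *In Theorem 5.2, suppose that at most one constraint is biactive at each $\bar y_i$. This is automatic if $n\le1$, or if for each $i$ either $m_i=1$ or $T_i$ is given by one inequality. Then a local diffeomorphism at $\bar p$ takes $M_\theta$ onto a neighborhood of the origin in*
$$\{(\eta,s)\in\mathbb R_+^2\mid\eta s=0\}^b\times\mathbb R_+^{e+r}\times\mathbb R^{n-e-b-r}\times\{0\},$$
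*and the combined program is partially calm at $\bar p$.*

*Proof* The automatic cases follow from Lemma 3.1(1) and (A2).

If $|B|\le1$, then $K\cup(-K)=\{d\mid d_P=0\}$, and $H$ is positive definite on this subspace by SOSC. Hence $\psi_0(p,\cdot)$ is convex on $W_0\cap\{w_P=0\}$ for small $W_0$ and $p$ near $\bar p$. For $p$ in the KKT set $\Sigma$, the point $\eta(p)$ minimizes it there. By Lemma 2.1,
$$\Gamma_i=\max\{0,-\hat\tau_{i1},\dots,-\hat\tau_{ir_i}\}\quad\text{on }\Sigma.$$

By Lemma 3.1, the $\hat\tau_{il}$ can be included among the coordinates $\omega$ in the proof of Theorem 3.1. This gives the stated normal form.

For $p\in\Sigma\cap\Omega$, replacing the negative coordinates $\hat\tau_{il}$ by zero gives a point of $M_\theta$ at distance $\mathcal O(\sum_i\Gamma_i(p))$. Since $h+\ell$ is locally Lipschitz, partial calmness follows. □

Stable solutions with several vanishing multipliers were already observed in [11]. The next example is of that kind, and shows that the genericity theorem of [12] does not extend to $n=2$.

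**Example 5.1** Consider (BL) with $n=m=2$, $T=[0,1]^2$ and
$$\varphi(x,v)=v_1^2+4v_1v_2+v_2^2+x\cdot v,\qquad h(x,y)=x_1+x_2+5y_1+5y_2.$$
*Every problem whose data are sufficiently $C^2$-close to these has a strict local solution at which the combined program is not partially calm.*

*Proof* A perturbation of the constraints $v_j\ge0$ is removed by a change of variables that is $C^2$-close to the identity. The upper bounds serve only to keep $v$ bounded.

Use the coordinates $(s,y)$, where $s=\nabla_v\varphi(x,y)$, and let $\bar p$ be their origin. Without perturbation, $h=s_1+s_2-y_1-y_2$. For nearby data, $p$ near $\bar p$ and feasible $y+d$, we have
$$\varphi(x,y+d)-\varphi(x,y)=s\cdot d+|d|^2+4d_1d_2+R_1,\qquad|R_1|\le|d|^2/10,$$
$$h(p)-h(\bar p)=s_1+s_2-y_1-y_2+R_2,\qquad|R_2|\le(|s|+|y|)/10.$$
The first formula shows that $\bar p\in M$.

Let $p\in M\setminus\{\bar p\}$ be near $\bar p$, so that $s\ge0$, $y\ge0$ and $s\cdot y=0$.

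- If $y=0$, then $h(p)>h(\bar p)$.
- Both $y_j$ cannot be positive, since then $s=0$ and a small step along $(1,-1)$ lowers $\varphi$.
- If $y_1>0=y_2$, then $s_1=0$. Testing $d=(-y_1,y_1)$ gives $s_2\ge1.8y_1$, so $h(p)-h(\bar p)\ge0.9s_2-1.1y_1>0$. The case $y_2>0=y_1$ is symmetric.

Thus $\bar p$ is a strict local solution.

Now take the KKT points $p(t)$ given by $y=(t,0)$ and $s=(0,t/2)$, with $t>0$ small. Then $h(p(t))-h(\bar p)\le-t/3$. Every feasible displacement has $d_1\ge-t$ and $d_2\ge0$, so
$$\varphi(x,y+d)-\varphi(x,y)\ge0.9|d|^2-4t|d|\ge-5t^2.$$
Hence $\Gamma(p(t))\le5t^2$. For every $\mu$, we get $h(p(t))+\mu\Gamma(p(t))<h(\bar p)$ when $t$ is small. □

At the points $p(t)$, $y$ is a nondegenerate local minimizer of the lower level. So adding second order conditions to the combined program, as in [16], does not restore partial calmness here.

**Remark 5.2** The conclusions of Theorems 3.1 and 5.1–5.3 are also generic in the sense of Baire. Fix constraints that satisfy (A1)–(A3). Give the smooth data $(\varphi,h)$ of (MPEC), or of (BL), the topology of locally uniform convergence of all derivatives.

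The proofs exclude two events. One is a failure of transversality to some $D_0\times E_*$. The other is an identity (5.1), with multipliers of any sign, at a point of some $Y$ with $\kappa>\rho$. Each is a closed condition on the data once the point of $D_0\times E_*$ and the multipliers are confined to compact sets. So the excluded data form a countable union of closed sets. This union has empty interior, because arbitrarily small perturbations $(\theta,\ell)$ avoid it.

We do not know whether Theorem 5.2 has an analogue without (A2).
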